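# The Minimax Sample Complexity of Model Selection for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most algorithms for nonnegative matrix factorization (NMF) must be told the number of components $K$. Liu showed that $K$ can be recovered from fourth-order cumulants when the sources are independent and identically distributed. That guarantee needs an irrepresentability condition, isotropic noise, and at least order $K^6F^5/\delta$ samples, where $F$ is the dimension and $\delta$ the failure probability. We remove the condition, allow Gaussian noise of arbitrary unknown covariance, and determine the sample complexity up to a constant factor. For sources with bounded eighth moments it is $(F+\log(1/\delta))/(\kappa^2\theta^4)$. Here $\kappa$ is the size of the excess kurtosis and $\theta$ is the smallest squared canonical correlation between sources and data. There is no further dependence on $K$ or on the condition number of the dictionary. The optimal estimator is not computationally efficient. We also give a polynomial-time estimator whose sample size is at most quadratic in $F$, up to logarithms.

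## I. Introduction

NMF approximates a data matrix $V\in\mathbb R^{F\times N}$ by a product $WH$ of nonnegative factors with inner dimension $K$ [2]. Methods for choosing $K$ include Bayesian shrinkage [3] and column-sparsity penalties [4]. Liu [1] gave a finite-sample guarantee in a generative model. His estimator applies a group lasso to one matrix slice of the empirical fourth-order cumulant and counts the nonzero rows of the solution.

The model is a form of noisy independent component analysis (ICA), and the closest other results come from that area. Polynomial sample bounds for learning a square mixing matrix under unknown Gaussian noise appear in [5], and asymptotic tests for the number of non-Gaussian components in [6]. Auddy and Yuan [7] proved that order $F$ samples are necessary and sufficient for square noiseless ICA. There $K=F$ is known, and whitening makes the components orthogonal. Tang, Han and Zhang [8] proved that $\sqrt{F/N}$ is the minimax rate for estimating a cumulant tensor in spectral norm and for testing whether it vanishes. These results do not give the optimal sample size for counting. With noise the components need not be orthogonal, and tensors with different numbers of strong components can then be arbitrarily close in spectral norm (Section III-A).

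### A. Main Contributions

The columns of $V$ are independent copies of
$$v=Wh+z, \tag{1}$$
where $W=[w_1,\dots,w_K]\in\mathbb R_+^{F\times K}$ has rank $K\ge1$. The sources $h_k$ are independent, with unit variances and arbitrary means, so they may be nonnegative. The noise $z$ is Gaussian and independent of $h$, and its covariance is unknown. We assume that $C=\operatorname{Cov}(v)$ is invertible. Put $\kappa_k=\mathbb E(h_k-\mathbb Eh_k)^4-3$ and suppose that
$$\mathbb E(h_k-\mathbb Eh_k)^8\le M,\qquad |\kappa_k|\ge\kappa>0,\qquad \lambda_{\min}(W^TC^{-1}W)\ge\theta>0. \tag{2}$$
We take $M\ge105$, the Gaussian eighth moment. Necessarily $\theta\le1$. If $z\sim N(0,\sigma^2I)$ and $s=\sigma_K(W)$, one may take $\theta=s^2/(s^2+\sigma^2)$.

Let $\mathcal P(\kappa,\theta,M)$ be the set of these laws for which all $\kappa_k$ have the same, unknown, sign. This includes the identically distributed sources of [1].

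The main theorem of [1] also assumes isotropic noise and an irrepresentability condition. After cancelling invertible factors, the condition asks for a set $\mathscr K$ of $K$ rows and a $\gamma\in(0,1]$ with
$$\|\underline W_{\mathscr K^c}\,\underline W_{\mathscr K}^{-1}\|_\infty\le1-\gamma . \tag{3}$$
It already fails for the dictionary with rows $(1,0),(0,1),(1,1)$.

The table compares the sample sizes for finding $K$, up to absolute constants. Its first row is derived in Section V.

| Result | Sample size | Needs (3) | Polynomial time |
|---|---|---|---|
| Guarantee of [1] | at least $MK^6F^5/(\delta\kappa^2\theta^4)$ | yes | yes |
| Theorem 7(a), sufficient | $M(F+\log\frac1\delta)/(\kappa^2\theta^4)$ | no | no |
| Theorem 7(b), necessary | $(F+\log\frac1\delta)/(\kappa^2\theta^4)$ | – | – |
| Theorem 7(c), sufficient | $MF^2\log^2(2F)\log\frac1\delta/(\kappa^2\theta^4)$ | no | yes |

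Both of our estimators also approximate the column space of $W$, and they recover the support union $\mathscr K$ when (3) holds (Corollary 8).

The main new step is in part (a). One batch of data assigns common labels to the components of all plausible dictionaries. We prove that two dictionaries with different label sets are separated by a matrix statistic built from the labels they *share*. The second batch therefore has to be accurate only for the $2^K$ subsets of the true label set. The union bound has size $e^{O(F)}$, whereas a net over dictionaries would have size $e^{\Omega(KF)}$.

### B. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_\infty$, $\|\cdot\|_1$ for the largest absolute row and column sums of a matrix. The rows of $W$ indexed by $\mathscr K$ form $\underline W_{\mathscr K}$. The $j$-th largest singular value is $\sigma_j$, and $e$ is the all-ones vector. The letter $c$ denotes positive absolute constants.

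A tensor is identified with its multilinear form. Its spectral norm is the supremum of that form over unit vectors. For each $d$ we fix a $1/8$-net $\mathcal N_d$ of the unit sphere of $\mathbb R^d$ with $|\mathcal N_d|\le17^d$. The spectral norm of a form of order at most four is at most twice its largest absolute value on these nets.

## II. Tensor Methods

In this section we estimate linear functionals of the cumulant tensor, with a variance that depends on neither $F$ nor $K$. Put $\mu=M^{1/3}$ and $\nu^2=2^{19}M$. By Hölder's inequality the centered sources have fourth moments at most $\mu$. Hence $|\kappa_k|\le\mu$ and $M/\kappa^2\ge\mu$.

### A. The Derivation of $\mathcal T$ and $\mathcal Y$

Fix a matrix $L$ with $LCL^T\preceq I$. For independent copies $v_1,\dots,v_4$ of $v$, define
$$\mathcal T=\sum_{k=1}^K\kappa_k(Lw_k)^{\otimes4},\qquad \mathcal Y=\tfrac14\operatorname{Re}\big[L(v_1+\mathrm iv_2-v_3-\mathrm iv_4)\big]^{\otimes4}.$$
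This way of obtaining cumulants from roots of unity is due to Good [10].

**Lemma 1.** We have $\mathbb E\mathcal Y=\mathcal T$, and $\operatorname{Var}\langle\mathcal Y,\mathcal Z\rangle\le\nu^2\|\mathcal Z\|_{\rm F}^2$ for every real fourth-order tensor $\mathcal Z$.

*Proof.* Write $L(v-\mathbb Ev)=B\xi$, where $\xi$ lists the centered sources and independent standard Gaussians. Then $\|B\|\le1$. The complex vector defining $\mathcal Y$ is $B\omega$, where $\omega=\xi^{(1)}+\mathrm i\xi^{(2)}-\xi^{(3)}-\mathrm i\xi^{(4)}$ has independent coordinates. Since $\mathrm i\omega_j$ has the law of $\omega_j$, we have $\mathbb E\omega_j=\mathbb E\omega_j^2=\mathbb E\omega_j^3=0$. Expansion gives $\mathbb E\omega_j^4=4(\mathbb E\xi_j^4-3)$. This proves $\mathbb E\mathcal Y=\mathcal T$.

Expand $\langle(B\omega)^{\otimes4},\mathcal Z\rangle=\sum_{|\alpha|=4}c_\alpha\omega^\alpha$. Each $c_\alpha$ sums at most 24 entries of $\mathcal Z(B,B,B,B)$, so $\sum c_\alpha^2\le24\|\mathcal Z\|_{\rm F}^2$. Each $\omega^\alpha-\mathbb E\omega^\alpha$ is a product of independent centered factors, one for each index in the support of $\alpha$. Terms with different supports are therefore orthogonal. At most three monomials share a support, and $\mathbb E|\omega^\alpha|^2\le4^8M$. The variance is thus at most $\frac1{16}\cdot3\cdot24\cdot4^8M\|\mathcal Z\|_{\rm F}^2\le\nu^2\|\mathcal Z\|_{\rm F}^2$. ∎

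### B. Bounding the Estimation Errors

We will take $L=\hat C^{-1/2}$ for a rough covariance estimate $\hat C$. Throughout, $\delta\le1/8$.

**Lemma 2.** From $c\mu(F+\log\frac1\delta)$ samples one can construct $\hat C$ such that $C\preceq\hat C\preceq9C$ with probability at least $1-\delta/2$. From $c\mu F\log^2(2F)\log\frac1\delta$ samples this can be done in polynomial time.

*Proof.* Pair the samples to obtain centered vectors $y=(v-v')/\sqrt2$ with covariance $C$. Additivity of cumulants gives $\mathbb E\langle u,y\rangle^4\le\mu(u^TCu)^2$. Split these vectors into blocks of size $b$, and let $\Sigma_j$ be the average of $yy^T$ over block $j$.

For the first claim take $b=\lceil32\mu\rceil$. By Chebyshev's inequality, the event $|u^T(\Sigma_j-C)u|>\frac12u^TCu$ has probability at most $1/8$. These events are defined by two quadratic inequalities in the parameter $u\in\mathbb R^F$, so they form a class of VC dimension $O(F)$ [11]. By the VC inequality, $O(F+\log\frac1\delta)$ blocks bring all their empirical frequencies below $1/2$, with probability at least $1-\delta/2$. Then $q(u)=\operatorname{median}_j u^T\Sigma_ju$ lies between $\frac12u^TCu$ and $\frac32u^TCu$ for all $u$. Choose a symmetric $\hat C$ with $2q(u)\le u^T\hat Cu\le6q(u)$ for all $u$. The matrix $3C$ is feasible, and every feasible matrix satisfies the claim.

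For the second claim we use the following bound [12] for independent centered symmetric $F\times F$ matrices:
$$\mathbb E\Big\|\sum_tX_t\Big\|\le c\Big(\log(2F)\Big\|\sum_t\mathbb EX_t^2\Big\|\Big)^{1/2}+c\log(2F)\big(\mathbb E\max_t\|X_t\|^2\big)^{1/2}.$$
Take $X_t=x_tx_t^T-I$ with $x_t=C^{-1/2}y_t$. Then $\|\mathbb EX_t^2\|\le\mu F$. Also $\|x_t\|^2$ is the quadratic form of a rank-$F$ projection in independent standardized variables, so its variance is at most $\mu F$. Hence $\mathbb E\max_{t\le b}\|X_t\|^2\le2F^2+2b\mu F$.

For $b\ge c\mu F\log^2(2F)$, each block therefore satisfies $\frac56C\preceq\Sigma_j\preceq\frac76C$ with probability at least $3/4$. With probability at least $1-\delta/2$, a strict majority of $O(\log\frac1\delta)$ blocks do. Select $j$ such that $\frac57\Sigma_l\preceq\Sigma_j\preceq\frac75\Sigma_l$ for a strict majority of $l$. Any good block qualifies, and any qualifying block is comparable in this way to a good one. So $\hat C=2\Sigma_j$ works. ∎

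Given $n$ independent copies of $\mathcal Y$ and $m\le n$, form $m$ groups of size $\lfloor n/m\rfloor$. Let $\hat T(\mathcal Z)$ be the median of the group averages of $\langle\mathcal Y,\mathcal Z\rangle$. The next lemma is the standard median-of-means bound [13].

**Lemma 3.** For fixed $\mathcal Z$ with $\|\mathcal Z\|_{\rm F}\le1$, we have $|\hat T(\mathcal Z)-\langle\mathcal T,\mathcal Z\rangle|\le\nu\sqrt{8m/n}$ with probability at least $1-e^{-m/8}$.

*Proof.* By Lemma 1 and Chebyshev's inequality, a group average violates the bound with probability at most $1/4$. By Hoeffding's inequality, at least half do so with probability at most $e^{-m/8}$. ∎

## III. Label Set Recovery

This section is deterministic. We rewrite the number of components as the size of a label set, and then show how to tell label sets apart.

### A. Another Formulation of $K$

Call a matrix $A$ with $F$ rows *admissible* if it has at least one column and $A^TA\succeq I$. Put $\mathcal T_A=\sum_ka_k^{\otimes4}$. The *duals* $u_k$ are the columns of $U=A(A^TA)^{-1}$. They satisfy $A^TU=I$ and $\|U\|\le1$, and therefore
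$$\mathcal T_A(u_k,\cdot,\cdot,\cdot)=a_k^{\otimes3}. \tag{4}$$
We call $(a_k,u_k)$ a *component* of $A$.

Closeness in spectral norm does not determine the number of components. Let $A=I_K$, with columns $e_1,\dots,e_K$. Let $B$ have the $K-1$ columns $e_l+\beta e_K$, $l<K$, where $\beta=(K-1)^{-1/4}$. Both matrices are nonnegative and admissible. The pure fourth powers cancel in $\mathcal T_B-\mathcal T_A$, which leaves
$$\|\mathcal T_B-\mathcal T_A\|\le4\beta+6\beta^2+4\beta^3\sqrt{K-1}\le14(K-1)^{-1/4}.$$
An argument using only the spectral-norm rate $\sqrt{F/N}$ thus loses at least a factor of order $\sqrt K$ in sample size.

For the rest of this section, fix $0<\epsilon\le1/100$ and a family $\mathcal A$ of admissible matrices with
$$\|\mathcal T_A-\mathcal T_B\|\le\epsilon\quad\text{for all }A,B\in\mathcal A. \tag{5}$$
The next lemma is in the spirit of the componentwise perturbation theory for nearly orthogonal tensors [9]. Here there is no orthogonality, and a component may have no partner.

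**Lemma 4.** Let $(a,u)$ and $(b,x)$ be components of $A,B\in\mathcal A$. Then $|\langle a,x\rangle|$ and $|\langle b,u\rangle|$ are either both at most $2\epsilon$, or both in $[1-2\epsilon,1+2\epsilon]$. The second alternative is an equivalence relation on the components of members of $\mathcal A$. Distinct components of one matrix are inequivalent.

*Proof.* Put $p=\langle a,x\rangle$ and $q=\langle b,u\rangle$. Evaluating $\mathcal T_A-\mathcal T_B$ at $(u,u,x,\cdot)$ and using (4) gives
$$\|pa-q^2b\|\le\epsilon. \tag{6}$$
The inner product with $u$ gives $|p-q^3|\le\epsilon$. By symmetry, $|q-p^3|\le\epsilon$.

Let $\alpha$ and $\beta$ be the larger and smaller of $|p|,|q|$. Then $\alpha\le\beta^3+\epsilon$ and $\alpha^3\le\beta+\epsilon$, so $|\alpha-\alpha^3|\le\epsilon$. If $\alpha\le1/2$, then $\alpha\le4\epsilon/3$. Otherwise $|1-\alpha|\le4\epsilon/3$ and $\beta^3\ge1-7\epsilon/3\ge(1-2\epsilon)^3$. This proves the dichotomy.

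The relation is reflexive and symmetric. If $(a,u)\sim(b,x)$ and $(b,x)\sim(d,y)$, the inner product of (6) with $y$ gives
$$|\langle a,y\rangle|\ge\frac{(1-2\epsilon)^3-\epsilon}{1+2\epsilon}>2\epsilon .$$
So it is transitive. Distinct components of one matrix have $p=0$. ∎

Call the equivalence classes *labels*, and let $S(A)$ be the set of labels occurring in $A$. Then $A$ has exactly $|S(A)|$ columns. From now on we index columns and duals by their labels.

### B. Lemmas for Label Set Recovery

Let $S$ be a nonempty subset of the label set of some member of $\mathcal A$. Fix one $D\in\mathcal A$ with $S\subseteq S(D)$, and let $X_S=[x_l]_{l\in S}$ hold its duals with labels in $S$. This choice depends only on $\mathcal A$ and $S$. For any $A\in\mathcal A$ define
$$G_S(A)=\big[\mathcal T_A(\cdot,x_l,x_l,x_l)\big]_{l\in S}=A\,\Gamma_S(A),\qquad[\Gamma_S(A)]_{kl}=\langle a_k,x_l\rangle^3 .$$

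**Lemma 5.** Let $A\in\mathcal A$.

1. If $y_l$ are the duals of any $B\in\mathcal A$, then $\sum_{l\in S(B)\setminus\{k\}}\langle a_k,y_l\rangle^2\le16\epsilon^2$ for every $k\in S(A)$.
2. We have $\Gamma_S(A)=\Pi+\Xi$ with $\|\Xi\|\le0.05$. The matrix $\Pi$ vanishes outside the positions $(l,l)$, $l\in S(A)\cap S$, where its entries have modulus at least $0.94$.

*Proof.* Let $u_k$ be the dual of $a_k$, and put $q_l=\langle b_l,u_k\rangle$. By (5), $\sum_lq_l^4\le1+\epsilon$. By Lemma 4, $|q_l|\le2\epsilon$ for $l\ne k$. The vector
$$(\mathcal T_A-\mathcal T_B)(u_k,u_k,u_k,\cdot)=a_k-\sum_lq_l^3b_l$$
has norm at most $\epsilon$. The dual matrix of $B$ has norm at most one, so $\sum_l(\langle a_k,y_l\rangle-q_l^3)^2\le\epsilon^2$. Therefore
$$\Big(\sum_{l\ne k}\langle a_k,y_l\rangle^2\Big)^{1/2}\le\epsilon+\Big(\sum_{l\ne k}q_l^6\Big)^{1/2}\le\epsilon+2\epsilon\sqrt{1+\epsilon}\le4\epsilon .$$

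For part 2, put $p_{kl}=\langle a_k,x_l\rangle$. Let $\Pi$ keep the entries $p_{kl}^3$ with $k=l$, and let $\Xi$ keep the others. Lemma 4 gives $|p_{ll}|^3\ge0.98^3>0.94$. By (5), $\sum_kp_{kl}^4=\mathcal T_A(x_l,x_l,x_l,x_l)\le1+\epsilon$. For unit vectors $f,g$, the Cauchy–Schwarz inequality and part 1 give
$$|f^T\Xi g|\le\Big(\sum_{k\ne l}f_k^2p_{kl}^2\Big)^{1/2}\Big(\sum_{k,l}g_l^2p_{kl}^4\Big)^{1/2}\le4\epsilon\sqrt{1+\epsilon}\le0.05 .\qquad∎$$

The following lemma shows that a difference between two label sets is visible from their intersection.

**Lemma 6.** Let $A,B\in\mathcal A$ with $S(A)\ne S(B)$, and put $S=S(A)\cap S(B)$. Then $S\ne\emptyset$ and $\|G_S(A)-G_S(B)\|\ge40$.

*Proof.* Put $S_1=S(A)\setminus S$ and $S_2=S(B)\setminus S$. By symmetry assume $|S_1|\ge|S_2|$, so that $S_1\ne\emptyset$. Let $u_k$ be the duals of $A$. Part 1 of Lemma 5, with $A$ and $B$ exchanged, gives
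$$\sum_{l\in S_2}\sum_{k\in S_1}\langle b_l,u_k\rangle^2\le16\epsilon^2|S_2|\le16\epsilon^2|S_1| .$$
Hence there is $k\in S_1$ for which $q=B^Tu_k$ satisfies $\|q_{S_2}\|\le4\epsilon\le0.04$.

The label $k$ does not occur in $B$, so every $|q_l|$ is at most $2\epsilon$. On the other hand, (5) gives $\sum_lq_l^4\ge1-\epsilon$. Thus $\|q\|^2\ge(1-\epsilon)/(4\epsilon^2)\ge49^2$. It follows that $\|q_S\|\ge\|q\|-0.04>0$, and so $S\ne\emptyset$.

By part 2 of Lemma 5,
$$\|u_k^TG_S(B)\|=\|q^T\Gamma_S(B)\|\ge0.94(\|q\|-0.04)-0.05\|q\|\ge43 .$$
The vector $u_k^TG_S(A)$ is row $k$ of $\Gamma_S(A)$. Since $k\notin S$, its norm is at most $0.05$. As $\|u_k\|\le1$, the claim follows. ∎

## IV. The Main Theorem

Call a matrix $\hat W$ *$\eta$-accurate* if it has exactly $K$ columns and
$$\min_{R\in\mathbb R^{K\times K}}\|C^{-1/2}(\hat WR-W)\|\le\eta\sqrt\theta . \tag{7}$$
For model selection alone, take $\eta=1$. Let $\rho=\min_ke^Tw_k/\sqrt{e^TCe}$, which is positive because $W$ is nonnegative.

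**Theorem 7.** There is an absolute constant $c_0$ such that the following hold for all $\delta\in(0,1/8]$ and $\eta\in(0,1]$.

**(a)** For every law in $\mathcal P(\kappa,\theta,M)$, with any $1\le K\le F$, the output of Algorithm 1 is $\eta$-accurate with probability at least $1-\delta$, provided that
$$N\ge c_0\,\frac{M\,(F+\log(1/\delta))}{\eta^2\kappa^2\theta^4}. \tag{8}$$

**(b)** Let $\kappa,\theta\in(0,1]$ and $2\le K\le F/2$. Suppose that an estimator finds the number of components with probability at least $1-\delta$ for every law in $\mathcal P(\kappa,\theta,105)$ with $K-1$ or $K$ components. Then
$$N\ge\frac{F+\log(1/\delta)}{22\,\kappa^2\theta^4}.$$
This remains true if the sources are identically distributed and (3) holds with $\gamma=1/2$.

**(c)** Assume (1) and (2), with the $\kappa_k$ of arbitrary signs. There is a polynomial-time estimator that is $\eta$-accurate with probability at least $1-\delta$, provided that
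$$N\ge c_0\,\frac{MF\log^2(2F)\log(1/\delta)}{\eta^2\kappa^2\theta^2(\rho^2+\theta/\sqrt F)^2}. \tag{9}$$

Neither estimator is given $\kappa$, $\theta$, $\rho$ or the noise covariance. The lower bound concerns unknown noise covariance. We do not claim it for noise that is known to be isotropic.

**Corollary 8.** Assume (3), and let $\hat W$ be $\eta$-accurate with
$$\eta\le\frac{\gamma\,\sigma_K(\underline W_{\mathscr K})}{5\sqrt{K\theta\max_fC_{ff}}}.$$
Then $f\in\mathscr K$ if and only if row $f$ of $\hat W$ lies outside the convex hull of the other rows and their negatives. Moreover,
$$\|\underline{\hat W}_{\mathscr K^c}\underline{\hat W}_{\mathscr K}^{-1}-\underline W_{\mathscr K^c}\underline W_{\mathscr K}^{-1}\|_\infty\le\gamma/2 .$$

In the algorithm, "first" refers to a fixed enumeration of the admissible matrices with rational entries. If a step is undefined, the output is arbitrary. Fitting a tensor to robust estimates on a net, as in step 3, follows [7], [8].

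**Algorithm 1: Model selection by label set recovery**

*Input:* $V,M,\delta,\eta$. Set $n=\lfloor N/12\rfloor$, $m=\lceil96F+8\log(4/\delta)\rceil$, $\epsilon=\eta/100$ and $\tau=(8\nu/\epsilon)\sqrt{8m/n}$.

1. Form batches 0, 1 and 2 of $4n$ samples each. Compute $L=\hat C^{-1/2}$ from batch 0 by Lemma 2. Let $\hat T_1,\hat T_2$ be the estimates of Lemma 3 from batches 1 and 2.
2. Let $\varsigma$ be the sign of the number of largest modulus among $\hat T_1(y^{\otimes4})$, $y\in\mathcal N_F$. Say that $A$ *fits batch $j$ at* $\mathcal Z$ if $|\varsigma\hat T_j(\mathcal Z)/\tau-\langle\mathcal T_A,\mathcal Z\rangle|\le\epsilon/4$.
3. Let $\mathcal A$ consist of the rational admissible matrices that fit batch 1 at every $y_1\otimes y_2\otimes y_3\otimes y_4$ with $y_i\in\mathcal N_F$.
4. Label the components of $\mathcal A$. Define $X_S=[x_l]_{l\in S}$ from the first member of $\mathcal A$ whose label set contains $S$. Put
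$$\mathscr Z_S=\Big\{y\otimes\sum_{l\in S}g_l\,x_l^{\otimes3}:\ y\in\mathcal N_F,\ g\in\mathcal N_{|S|}\Big\}.$$
5. Let $\hat A$ be the first $A\in\mathcal A$ that fits batch 2 at every $\mathcal Z\in\mathscr Z_S$, for every nonempty $S\subseteq S(A)$.

*Output:* $\hat W=L^{-1}\hat A$ and its number of columns $\hat K$.

### A. The Proof of Theorem 7(a)

Recall that $M/\kappa^2\ge\mu$. For large $c_0$, condition (8) ensures that Lemma 2 applies, that $m\le n$, and that $\tau\le\kappa\theta^2/81$. Condition on batch 0 and suppose that $C\preceq\hat C\preceq9C$. This fails with probability at most $\delta/2$. Then
$$LCL^T\preceq I,\qquad\sigma_K(LW)\ge\sqrt\theta/3,\qquad\|C^{-1/2}L^{-1}\|\le3. \tag{10}$$
The matrix $A^*=LW\operatorname{Diag}\big((|\kappa_k|/\tau)^{1/4}\big)$ is therefore admissible. We have $\mathcal T=\varsigma^*\tau\,\mathcal T_{A^*}$, where $\varsigma^*$ is the common sign of the $\kappa_k$. By slightly enlarging and perturbing $A^*$, fix a rational admissible $A^\circ$ with $K$ columns such that
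$$\|A^\circ-A^*\|\le\epsilon,\qquad\|\mathcal T_{A^\circ}-\mathcal T_{A^*}\|_{\rm F}\le\epsilon/8 .$$
Consider any fixed collection of at most $17^{4F}$ tensors of Frobenius norm at most one, and fix $j\in\{1,2\}$. Since $17^4<e^{12}$, Lemma 3 shows that with probability at least $1-\delta/4$, all of them satisfy
$$|\varsigma^*\hat T_j(\mathcal Z)/\tau-\langle\mathcal T_{A^*},\mathcal Z\rangle|\le\epsilon/8. \tag{11}$$

*Batch 1.* Apply (11) to the tensors of step 3. The function $y\mapsto\langle\mathcal T_{A^*},y^{\otimes4}\rangle^{1/4}$ is a seminorm whose maximum on the sphere is at least one. Its maximum on $\mathcal N_F$ is thus at least $7/8$. So the numbers $\varsigma^*\hat T_1(y^{\otimes4})/\tau$ are all at least $-\epsilon/8$, and one of them exceeds $1/2$. Hence $\varsigma=\varsigma^*$ and $A^\circ\in\mathcal A$. The tensors of any two members of $\mathcal A$ differ by at most $\epsilon/2$ on the net, so (5) holds.

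*Batch 2.* Condition also on batch 1. The family $\mathcal A$, the matrices $X_S$ and the set $S(A^\circ)$ are now fixed. The union of the $\mathscr Z_S$ over nonempty $S\subseteq S(A^\circ)$ has at most $2^F17^{2F}\le17^{4F}$ elements. Each has Frobenius norm at most one, because $\sum_lg_lx_l^{\otimes3}$ is the image of a unit diagonal tensor under $X_S^{\otimes3}$ and $\|X_S\|\le1$. Apply (11) to this union. Then $A^\circ$ passes step 5, so $\hat A$ exists. The total failure probability is at most $\delta$.

*The number of components.* Put $S=S(\hat A)\cap S(A^\circ)$. It is nonempty, by Lemma 6 if the two sets differ. Both matrices pass step 5, so both fit batch 2 on $\mathscr Z_S$. For any $A\in\mathcal A$,
$$\Big\langle\mathcal T_A,\ y\otimes\sum_lg_lx_l^{\otimes3}\Big\rangle=y^TG_S(A)\,g .$$
The net bound now gives
$$\|G_S(\hat A)-G_S(A^\circ)\|\le\epsilon. \tag{12}$$
Lemma 6 forces $S(\hat A)=S(A^\circ)$, and so $\hat K=K$.

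*The error bound.* By Lemma 5, the square matrix $\Gamma_S(A^\circ)$ has smallest singular value at least $0.89$. From (12),
$$\|\hat A\,\Gamma_S(\hat A)\Gamma_S(A^\circ)^{-1}-A^*\|\le\epsilon/0.89+\epsilon\le3\epsilon .$$
Multiply on the left by $C^{-1/2}L^{-1}$, of norm at most 3. Multiply on the right by $\operatorname{Diag}((\tau/|\kappa_k|)^{1/4})$, of norm at most $\sqrt\theta/3$. The left side of (7) is then at most $3\epsilon\sqrt\theta\le\eta\sqrt\theta$. ∎

### B. The Proof of Theorem 7(b)

We adapt the standard hidden-direction construction [14], [8] to nonnegative dictionaries.

*The sources.* Let each source be uniform on $[-\sqrt3,\sqrt3]$ with probability $5\kappa/6$, and standard normal otherwise. It is symmetric, with variance one, excess kurtosis $-\kappa$, and eighth moment at most 105. Its density relative to $N(0,1)$ has the expansion $1+\sum_{j\ge4}c_jH_j$ in orthonormal Hermite polynomials, where only even $j$ occur. The uniform density is at most $3.25$ times the normal one. Hence $\sum c_j^2\le2.25(5\kappa/6)^2\le2\kappa^2$.

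*The models.* Put $d=F-K+1\ge F/2$. Let $a\in\{\pm d^{-1/2}\}^d$ with $a_1>0$. Let $x'\in\mathbb R^{K-1}$ have independent coordinates $\sqrt\theta\,h_k+N(0,1-\theta)$. Independently of $x'$, let
$$x\sim N(0,I_d)\ \text{ under }P_0,\qquad x=\sqrt\theta\,h_Ka+N(0,I_d-\theta aa^T)\ \text{ under }P_a .$$
We observe $v=(x',Jx)$, where $Jx=(4x_1,x_1+x_2,\dots,x_1+x_d)$. The map $J$ is invertible. The vector $\sqrt d\,Ja$ has first entry 4 and all other entries in $\{0,2\}$. So every dictionary is nonnegative and satisfies (3) with $\gamma=1/2$. Also $W^TC^{-1}W=\theta I$ in every case. The law $P_0$ has $K-1$ components, and each $P_a$ has $K$.

*The bound.* The likelihood ratio is $\Lambda_a=dP_a/dP_0=1+\sum_{j\ge4}c_j\theta^{j/2}H_j(\langle a,x\rangle)$. With $t=\langle a,a'\rangle$,
$$\mathbb E_0\Lambda_a\Lambda_{a'}=1+\sum_{j\ge4}c_j^2\theta^jt^j\le1+2\kappa^2\theta^4t^2. \tag{13}$$
Let $\bar P$ be the average of $P_a^{\otimes N}$ over $a$. For independent uniform $a,a'$, the variable $dt^2$ is distributed as the square of a normalized sum of $d$ random signs. If $N\le d/(8\kappa^2\theta^4)$, then
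$$1+\chi^2(\bar P\,\|\,P_0^{\otimes N})\le\mathbb Ee^{dt^2/4}\le\sqrt2 .$$
The total variation distance is then below $1/3$, whereas the estimator makes it at least $1-2\delta\ge3/4$. Therefore $N\kappa^2\theta^4\ge F/16$.

Taking $a'=a$ in (13) gives $\mathrm{KL}(P_a\|P_0)\le2\kappa^2\theta^4$. The Bretagnolle–Huber inequality yields $2\delta\ge\frac12\exp(-2N\kappa^2\theta^4)$. Since $\delta\le1/8$, we get $N\kappa^2\theta^4\ge\frac16\log\frac1\delta$. The two bounds together give the claim. ∎

### C. The Proof of Theorem 7(c)

We combine the all-ones slice of [1] with the trace slice of [16], and estimate the result by Minsker's method. Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, applied to symmetric matrices through their eigenvalues. Let $Y_1,\dots,Y_n$ be independent copies of a symmetric $F\times F$ matrix $Y$ with $\|\mathbb EY^2\|\le b^2$. Theorem 3.1 of [15] states that, for $t>0$ and $\lambda=t/b^2$,
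$$\mathbb P\Big(\Big\|\frac1{n\lambda}\sum_j\psi(\lambda Y_j)-\mathbb EY\Big\|\ge t\Big)\le2Fe^{-nt^2/(2b^2)}. \tag{14}$$

Use half of the samples for the polynomial-time part of Lemma 2. By (9), the bounds (10) hold with probability at least $1-\delta/2$. Put
$$\tilde W=LW,\qquad\tilde e=\frac{L^{-1}e}{\|L^{-1}e\|},\qquad Q=\tilde e\tilde e^T+\frac I{\sqrt F},\qquad g=\rho^2+\frac\theta{\sqrt F}.$$
Let $Y$ be the contraction of the last two indices of $\mathcal Y$ with $Q$. Then $\mathbb EY=\tilde WD\tilde W^T$, where $D$ is diagonal with entries $\kappa_k\tilde w_k^TQ\tilde w_k$. We have $\langle\tilde w_k,\tilde e\rangle^2\ge\rho^2/9$ and $\|\tilde w_k\|^2\ge\theta/9$. So $|D_{kk}|\ge\kappa g/9$, and $\mathbb EY$ has rank $K$ with $\sigma_K(\mathbb EY)\ge\kappa\theta g/81$.

Next, $\|Q\|_{\rm F}\le2$ and $\|\mathbb EY\|\le2\mu$. For a unit vector $u$, Lemma 1 applied to each coordinate of $Yu$ gives
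$$\mathbb E\|Yu\|^2\le4\nu^2F+4\mu^2\le5\nu^2F=:b^2 .$$
Let $\hat Y$ be the estimate in (14), computed from the other half of the samples with $n=\lfloor N/8\rfloor$ and $t=b\sqrt{2\log(4F/\delta)/n}$. With probability at least $1-\delta/2$ we have $\|\hat Y-\mathbb EY\|\le t$. By (9), $t\le\eta\kappa\theta g/200$.

Let $\hat U$ hold orthonormal eigenvectors of $\hat Y$ for the eigenvalues of modulus greater than $t$, and output $\hat W=L^{-1}\hat U$. By Weyl's inequality it has exactly $K$ columns. Moreover $\|(I-\hat U\hat U^T)\mathbb EY\|\le2t$, and $\tilde W=(\mathbb EY)\tilde W(\tilde W^T\tilde W)^{-1}D^{-1}$. Hence
$$\|(I-\hat U\hat U^T)\tilde W\|\le2t\cdot\frac3{\sqrt\theta}\cdot\frac9{\kappa g}\le\frac{\eta\sqrt\theta}3 .$$
By (10), the bound (7) holds with $R=\hat U^T\tilde W$. ∎

### D. The Proof of Corollary 8

Take $R$ from (7). Put $E=(\hat WR-W)\underline W_{\mathscr K}^{-1}$ and $P=\underline W_{\mathscr K^c}\underline W_{\mathscr K}^{-1}$. Row $f$ of $\hat WR-W$ has norm at most $\eta\sqrt{\theta C_{ff}}$, so $\|E\|_\infty\le\gamma/5$. Thus $\underline{\hat W}_{\mathscr K}R\,\underline W_{\mathscr K}^{-1}=I+\underline E_{\mathscr K}$ is invertible, and
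$$\underline{\hat W}_{\mathscr K^c}\underline{\hat W}_{\mathscr K}^{-1}-P=(\underline E_{\mathscr K^c}-P\underline E_{\mathscr K})(I+\underline E_{\mathscr K})^{-1}.$$
The right side has $\|\cdot\|_\infty$-norm at most $(2\gamma/5)(5/4)=\gamma/2$.

In the basis formed by the rows in $\mathscr K$, each remaining row of $\hat W$ therefore has $\ell_1$ norm at most $1-\gamma/2$. It lies in the convex hull of the basis rows and their negatives. If $f\in\mathscr K$, then row $f$ has $f$-th coordinate one, while every other row has $f$-th coordinate of modulus less than one. So row $f$ lies outside the hull of the others. ∎

## V. Comparison with the Earlier Bound

We express the requirement of [1] in our parameters. Take identically distributed sources of unit variance with $|\kappa_k|=\kappa$, noise $N(0,\sigma^2I)$, and $\max_{f,k}w_{fk}=1$. Write $s=\sigma_K(W)$, $t_k=e^Tw_k$ and $\Delta=\max\{\sigma,1\}$. Up to sign, the matrix used in [1] is $M_2=\kappa\sum_kt_k^2w_kw_k^T$. Let $W_1$ be the Gram matrix of its columns in $\mathscr K$, and let $C_{\min}=\lambda_{\min}(W_1)$.

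The statement in [1] prints $D_{\max}=\|W_1\|_\infty$, but its proof uses $D_{\max}=\|W_1^{-1}\|_\infty\ge1/C_{\min}$. We follow the proof. The theorem then requires
$$N\ge\frac{cMK^8\Delta^8F^6}{\delta\zeta^2},\qquad\text{where}\quad\zeta\le\frac{\gamma\,C_{\min}^2}{48\sqrt F\,\|M_2\|_1^3}.$$

We bound $\zeta$ in two ways. First, $C_{\min}\le\|M_2\|_1\max_f[M_2]_{ff}$. The Cauchy–Schwarz inequality gives
$$[M_2]_{ff}^2\le\kappa^2\Big(\sum_kt_k^3w_{fk}\Big)\Big(\sum_kt_kw_{fk}^3\Big)\le\kappa KF\|M_2\|_1 .$$
So $C_{\min}^2/\|M_2\|_1^3\le\kappa KF$.

Second, let $t_j$ be the largest $t_k$. Then $\sqrt{C_{\min}}\le\kappa t_j^2s^2$ and $\|M_2\|_1\ge\kappa t_j^2\|w_j\|^2$. Since $t_j^2\le F\|w_j\|^2$ and $s\le\|w_j\|$, the same ratio is at most $\kappa Fs^4$.

Put $\Theta=\Delta^8\max\{1,s^{-8}\}/\gamma^2$, which is at least $\theta^{-4}/16$ for $\theta=s^2/(s^2+\sigma^2)$. On every instance, [1] therefore requires
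$$N\ge\frac{cMK^6F^5\,\Theta}{\kappa^2\delta}.$$
This gives the first row of the table.

For the support union, note that (3) implies $\sigma_K(\underline W_{\mathscr K})\ge s/\sqrt F$, and that $C_{ff}\le K+\sigma^2$. Corollary 8 thus applies with an $\eta$ satisfying $\eta^{-2}\theta^{-4}\le400K^2F\Theta$. By Theorem 7(c), $\mathscr K$ is recovered in polynomial time from $cMK^2F^3\Theta\log^2(2F)\log(1/\delta)/\kappa^2$ samples.

## VI. Future Work

Lemma 5 uses the common sign of the kurtoses to bound a sum of fourth powers. We do not know whether (8) suffices when the signs are mixed. We also have not determined the best dependence on $M$. Finally, the low-degree bounds of [7], [8] suggest that efficient methods need about $F^2$ samples in general. It would be useful to know whether the dependence on $\rho$ in (9) is the most that such methods can gain from nonnegativity.

## References

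[1] Z. Liu, "Model selection for nonnegative matrix factorization by support union recovery," arXiv:1810.10078, 2018.

[2] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," *NIPS*, 2000.

[3] V. Y. F. Tan and C. Févotte, "Automatic relevance determination in nonnegative matrix factorization with the β-divergence," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[4] Y. He and R. Gu, "Automatic model-order selection for nonnegative matrix factorization via column $\ell_{2,0}$ regularization," arXiv:2607.24193, 2026.

[5] S. Arora, R. Ge, A. Moitra and S. Sachdeva, "Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders," arXiv:1206.5349, 2012.

[6] K. Nordhausen, H. Oja, D. E. Tyler and J. Virta, "Asymptotic and bootstrap tests for the dimension of the non-Gaussian subspace," arXiv:1701.06836, 2017.

[7] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

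[8] R. Tang, Y. Han and A. R. Zhang, "Statistical and computational limits for cumulant tensor inference: A regime in which efficient detection is harder than efficient estimation," arXiv:2603.26029, 2026.

[9] A. Auddy and M. Yuan, "Perturbation bounds for (nearly) orthogonally decomposable tensors," arXiv:2007.09024, 2020.

[10] I. J. Good, "A new formula for cumulants," *Math. Proc. Cambridge Philos. Soc.*, 1975.

[11] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

[12] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*, 2016.

[13] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, 2019.

[14] I. Diakonikolas, D. M. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

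[15] S. Minsker, "Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries," *Ann. Statist.*, 2018; arXiv:1605.07129.

[16] J.-F. Cardoso, "Source separation using higher order moments," *ICASSP*, 1989.
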